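\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\OP}{O_P}
\newcommand{\oP}{o_P}

\title[Data-driven CUSUM weights]{An elementary proof for data-driven CUSUM weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Schwaar's plug-in theorem states that a data-driven weight in the CUSUM
statistic can asymptotically be replaced by a deterministic one. A short,
self-contained proof is given, based on the central limit theorem and
Kolmogorov's maximal inequality. It needs only a finite variance, and it
also gives the convergence rate of the change-point estimator for every
data-driven choice of the exponent.
\end{abstract}

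\maketitle

\section{Introduction}

Weighted CUSUM statistics are standard tools for detecting and locating a
change in the mean (\citet{CH}). Which weight works best depends on the
unknown position of the change. \citet{Schwaar} therefore computes the
exponent of the weight from a preliminary change-point estimate. Her main
result (Theorem 3.1 there and below) states that the ratio of this random
weight to a deterministic one tends to one uniformly, both with and without
a change.

The substance of the theorem is the location of the preliminary estimate,
and the original proof, the only one known to us, takes this from the
literature. Without a change, the estimate must lie within $\oP(n/\log n)$
of an end of the sample. For this, the reader is referred to an analogue of
the proof of \citet[Theorem 1.6.1]{CH} (for estimators under the null
hypothesis see also \citet{Ferger01}). Such statements are customarily
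derived from limit theorems of the type of \citet{DE}, which rest on
Gaussian approximation and extreme value theory. If only the variance is
finite, the classical Darling--Erd\H{o}s theorem can fail, and its
substitutes require a delicate strong approximation (\citet{Einmahl},
\citet{DiE}). With a change, the proof quotes the convergence rate of
\citet{AHV} for changes of vanishing size. Related rates are given by
\citet{Bai}, \citet{Ferger05} and \citet{BWZ}. A common route, followed in
the last of these papers, is to prove consistency first and then to expand
the weighted process near the change-point.

In this paper both location statements are proved directly. Without a
change, two rough bounds on normalised partial sums suffice, and neither a
limit law nor a sharp constant for their maximum is needed. With a change,
one deterministic inequality treats all candidate positions and all
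exponents at once. It needs no consistency step, no expansion of the weight
and no distinction between fixed and vanishing changes.

The individual devices are classical. Comparing the maximum over the central
range with the overall maximum is the usual strategy under the null
hypothesis. Lemma \ref{lem} consists of inequalities of the type of
\citet{HR}, whose use for change-point rates is familiar from \citet{Bai}.
One of them is sharpened by uniform integrability, as in standard tightness
proofs. Our lower bound for the overall maximum uses geometric blocks and a
product of central limit probabilities, as does the proof of the law of the
iterated logarithm by \citet{deAcosta}. Our contribution is the short route
from these devices to the theorem.

Section \ref{sec:model} fixes the model and proves the maximal inequalities.
Section \ref{sec:plugin} contains the theorem, its proof and the consequences
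for the test and the estimator. Section \ref{sec:end} concludes.

\section{The model and the CUSUM statistic}\label{sec:model}

The observations are
\begin{equation}\label{eq:model}
X_i=\mu+\delta_n\mathbf 1_{\{i>m\}}+\varepsilon_i,\qquad 1\le i\le n,
\end{equation}
where $\delta_n\ne0$ and the $\varepsilon_i$ are i.i.d.\ with mean zero and
variance $\sigma^2\in(0,\infty)$. Here $m=\lfloor\tau n\rfloor$, with $\tau=1$
under $H_0$ and $\tau\in(0,1)$ under $H_1$. With $\bar X_n$ the sample mean,
put
\[
C_k=\sum_{i=1}^k(X_i-\bar X_n),\qquad
w_\gamma(s)=(s(1-s))^{-\gamma},\quad \gamma\in[0,1/2].
\]
The test statistic and the change-point estimator are
\[
T_n(\gamma)=\max_{1\le k<n}w_\gamma(k/n)\frac{|C_k|}{\sqrt n},\qquad
\hat m_\gamma\in\argmax_{1\le k<n}w_\gamma(k/n)|C_k|.
\]
We call any index attaining this maximum a \emph{$\gamma$-maximiser}. Our
bounds hold for all maximisers, so ties may be broken in any way. Rescaling
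the data does not move the maximisers, and we take $\sigma=1$.

We also use \emph{time reversal}. The reversed sample $X_n,\dots,X_1$ has the
CUSUM values $-C_{n-k}$. As $w_\gamma(s)=w_\gamma(1-s)$, reversal turns a
maximiser $k$ into $n-k$. Under $H_0$ it preserves the law of the sample.
Under $H_1$ it gives a sample of the form \eqref{eq:model} with a change of
size $-\delta_n$ at $n-m$.

Write
\[
R_k=\sum_{i=1}^k\varepsilon_i,\qquad
M_n(d)=\max_{d\le k\le n}\frac{|R_k|}{\sqrt k}.
\]
Besides the central limit theorem, two textbook facts are used. The first is
Kolmogorov's maximal inequality in Doob's form: for $y>0$, the event
$A=\{\max_{k\le N}|R_k|\ge y\}$ satisfies $y^2P(A)\le E[R_N^2\mathbf 1_A]$.
The second is that non-negative integrable variables $Y_N$ are uniformly
integrable if $Y_N\to Y$ in distribution and $EY_N\to EY<\infty$
(\citet[Theorem 3.6]{Billingsley}).

\begin{Lemma}\label{lem}
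There is a function $h:(0,\infty)\to[0,2]$, depending only on the law of
$\varepsilon_1$, such that $h(x)\to0$ as $x\to\infty$ and, for all $x>0$,
\begin{align}
P\big(M_n(d)\ge x\big)&\le\Big(1+\log_2\frac nd\Big)\frac{h(x)}{x^2},
&&1\le d\le n,\label{eq:max1}\\
P\big(|R_k|\ge xk\text{ for some }k\ge d\big)&\le\frac{4}{dx^2},
&&d>0.\label{eq:max2}
\end{align}
\end{Lemma}

\begin{proof}
Let $A_{N,x}=\{\max_{k\le2N}|R_k|\ge x\sqrt N\}$ and
$h(x)=\sup_{N\ge1}x^2P(A_{N,x})$. With $Y_N=R_{2N}^2/N$, Kolmogorov's
inequality gives
\[
x^2P(A_{N,x})\le E[Y_N\mathbf 1_{A_{N,x}}]\le2.
\]
The $Y_N$ have mean $2$ and converge in distribution to $2\chi_1^2$, so they
are uniformly integrable. Since $P(A_{N,x})\le2/x^2$, the middle term tends
to zero uniformly in $N$ as $x\to\infty$. Thus $h(x)\to0$.

We may round $d$ up to an integer. Split the range $k\ge d$ into the blocks
$[N,2N)$ with $N=d,2d,4d,\dots$. For \eqref{eq:max1}, at most $1+\log_2(n/d)$
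blocks are needed, and each contributes at most $P(A_{N,x})\le h(x)/x^2$.
For \eqref{eq:max2}, a block contributes at most
$P(A_{N,x\sqrt N})\le2/(Nx^2)$, and these bounds sum to $4/(dx^2)$.
\end{proof}

\section{Plug-in technique}\label{sec:plugin}

\subsection{Estimated weight}
The preliminary estimate is $\hat\tau=\hat m_{1/2}/n$, and the data-driven
exponent is $g(\hat\tau)$ for a given function $g$.

\begin{Theorem}[\citet{Schwaar}]\label{thm}
Let $g:[0,1]\to[0,1/2]$ be Lipschitz continuous.
\begin{enumerate}[label=\alph*)]
\item If $H_0$ holds and $g(0)=g(1)=0$, then
\[
\max_{1\le k<n}\big|w_{g(\hat\tau)}(k/n)-1\big|=\oP(1).
\]
\item If $H_1$ holds and $\delta_n^{-2}n^{-1}\log n\to0$, then
\[
\max_{1\le k<n}\left|\frac{w_{g(\hat\tau)}(k/n)}{w_{g(\tau)}(k/n)}-1\right|
=\oP(1).
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
In a) we have $w_{g(\tau)}=w_0=1$, so both parts concern the ratio
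$w_{g(\hat\tau)}/w_{g(\tau)}$. At $s=k/n$ we have $1/(2n)\le s(1-s)\le1$, so
the logarithm of this ratio is at most $|g(\hat\tau)-g(\tau)|\log(2n)$ in
absolute value. As $g$ is Lipschitz and
$|\hat\tau-\tau|\le(|\hat m_{1/2}-m|+1)/n$, it suffices to prove
\begin{align}
P\big(\min(\hat\tau,1-\hat\tau)\ge(\log n)^{-2}\big)&\to0
&&\text{in case a)},\label{eq:goalA}\\
\hat m_{1/2}-m&=\OP(\delta_n^{-2})&&\text{in case b)}.\label{eq:goalB}
\end{align}
Throughout, $n$ is large.

\medskip\noindent
a) Put $d=n/(\log n)^2$ and $r=\lfloor\frac14\log\log n\rfloor$. Under $H_0$
we have $C_k=R_k-\frac knR_n$, and so
$|C_k-R_k|/\sqrt k\le|R_n|/\sqrt n\le M_n(d)$ for all $k$. If some
$\ell\in[d,n/2]$ is a $\frac12$-maximiser, then for all $k<n$
\[
\frac{|C_k|}{\sqrt k}\le\frac{|C_k|}{\sqrt{k(1-k/n)}}
\le\frac{|C_\ell|}{\sqrt{\ell(1-\ell/n)}}\le2\sqrt2\,M_n(d),
\]
and hence $M_n(1)\le4M_n(d)$. By time reversal, the probability in
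\eqref{eq:goalA} is therefore at most
\[
2P\big(M_n(d)\ge\sqrt r/12\big)+2P\big(M_n(1)<\sqrt r/3\big).
\]
Since $\log_2(n/d)=O(r)$, the first term is $O\big(h(\sqrt r/12)\big)=o(1)$
by \eqref{eq:max1}.

For the second term, the central limit theorem gives
$P(R_N\ge\sqrt N)\to1-\Phi(1)>e^{-2}$. Choose $N_0$ such that
$P(R_N\ge\sqrt N)\ge e^{-2}$ for all $N\ge N_0$, and consider the events
\[
B_N=\{R_{2rN}-R_{rN}\ge r\sqrt N\},\qquad
N\text{ a power of }2,\quad N_0\le N\le\frac n{2r}.
\]
There are at least $\log n$ of them. They are independent, because the
intervals $(rN,2rN]$ are disjoint. The increment in $B_N$ is a sum of $r$
independent copies of $R_N$, so $P(B_N)\ge e^{-2r}\ge(\log n)^{-1/2}$.
On $B_N$ we have $r\sqrt N\le(\sqrt{2rN}+\sqrt{rN})M_n(1)$, and thus
$M_n(1)\ge\sqrt r/3$. Consequently
\[
P\big(M_n(1)<\sqrt r/3\big)\le\big(1-(\log n)^{-1/2}\big)^{\log n}
\le e^{-\sqrt{\log n}}\to0,
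\]
which proves \eqref{eq:goalA}.

\medskip\noindent
b) Let $k<m$ be a $\gamma$-maximiser for some $\gamma\in[0,1/2]$, and put
$t=k/m$. Comparing $k$ with $m$ gives
\[
|C_k|\ge\Big(\frac{k(n-k)}{m(n-m)}\Big)^{\gamma}|C_m|
\ge t^\gamma|C_m|\ge\sqrt t\,|C_m|.
\]
For $j\le m$ we have $C_j=R_j+j(\mu-\bar X_n)$, and the linear term cancels
in $C_k-tC_m$. Therefore
\[
(\sqrt t-t)|C_m|\le|C_k-tC_m|=|R_k-tR_m|\le(1-t)|R_k|+t|R_m-R_k|.
\]
Use $\sqrt t-t\ge\frac12\sqrt t\,(1-t)$ and divide by $m\sqrt t\,(1-t)$ to get
\[
\frac{|C_m|}{2m}\le\frac{|R_k|}{\sqrt{km}}+\frac{|R_m-R_k|}{m-k}.
\]
Here $C_m/m=-(1-m/n)\delta_n+R_m/m-R_n/n$. Each of $|R_m|/m$, $|R_n|/n$ and
$|R_k|/\sqrt{km}$ is at most $M_n(1)/\sqrt m$. Hence
\begin{equation}\label{eq:key}
\frac{|R_m-R_k|}{m-k}\ge
\frac12\Big(1-\frac mn\Big)|\delta_n|-\frac{2M_n(1)}{\sqrt m}.
\end{equation}

The right-hand side depends on neither $k$ nor $\gamma$. By \eqref{eq:max1}
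and the assumption on $\delta_n$, we have
$M_n(1)=\OP(\sqrt{\log n})=\oP(|\delta_n|\sqrt m)$. So the right-hand side
exceeds $x=(1-\tau)|\delta_n|/4$ with probability tending to one. The
sequence $(R_m-R_{m-j})_{1\le j<m}$ has the same law as $(R_j)_{1\le j<m}$.
For fixed $K>0$, inequality \eqref{eq:max2} with $d=K\delta_n^{-2}$ thus gives
\begin{equation}\label{eq:rate}
P\big(\text{for some $\gamma$, a $\gamma$-maximiser is at most }
m-K\delta_n^{-2}\big)\le\frac{64}{(1-\tau)^2K}+o(1).
\end{equation}
The only property of $m$ used here is $m/n\to\tau\in(0,1)$. Time reversal
therefore gives the bound $64/(\tau^2K)+o(1)$ for maximisers that are at least
$m+K\delta_n^{-2}$. Since $K$ is arbitrary, \eqref{eq:goalB} follows.
\end{proof}

\subsection{Change-point test and estimator}
For the \textbf{test}, we recover Corollary 3.1 of \citet{Schwaar}.

\begin{Corollary}
\begin{enumerate}[label=\alph*)]
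\item In the setting of Theorem \ref{thm} a),
$T_n(g(\hat\tau))-T_n(0)=\oP(1)$.
\item In the setting of Theorem \ref{thm} b),
$T_n(g(\hat\tau))\to\infty$ in probability.
\end{enumerate}
\end{Corollary}

\begin{proof}
a) The difference is at most $T_n(0)\max_k|w_{g(\hat\tau)}(k/n)-1|$ in
absolute value, and $T_n(0)\le2\max_{k\le n}|R_k|/\sqrt n=\OP(1)$ by
Kolmogorov's inequality.

b) All weights are at least one, so
\[
T_n(g(\hat\tau))\ge\frac{|C_m|}{\sqrt n}
=\frac mn\Big(1-\frac mn\Big)\sqrt n\,|\delta_n|+\OP(1),
\]
and $\sqrt n\,|\delta_n|\to\infty$.
\end{proof}

For the \textbf{estimator}, \eqref{eq:rate} and its time reversal cover all
exponents simultaneously. This proves the following uniform version of
Corollary 3.2 of \citet{Schwaar}.

\begin{Corollary}\label{cor:est}
If $H_1$ holds and $\delta_n^{-2}n^{-1}\log n\to0$, then
\[
\sup_{0\le\gamma\le1/2}|\hat m_\gamma-m|=\OP(\delta_n^{-2}).
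\]
In particular, $\hat m_{\hat\gamma}-m=\OP(\delta_n^{-2})$ for every
data-driven exponent $\hat\gamma\in[0,1/2]$.
\end{Corollary}

\section{Conclusion and discussion}\label{sec:end}

Both parts of the plug-in theorem follow from elementary bounds on partial
sums. Under $H_0$, the overall maximum $M_n(1)$ is at least of order
$\sqrt{\log\log n}$, while the central maximum is of smaller order. The plain
H\'ajek--R\'enyi bound just fails to separate the two, and the factor
$h(x)\to0$ closes this gap without any further moment assumption. Under $H_1$,
inequality \eqref{eq:key} shows that a maximiser far from $m$ forces a long
average of residuals to be comparable to $|\delta_n|$, which is unlikely.

Corollary \ref{cor:est} needs no regularity of $g$. It thus also covers
$g(x)=\frac12-\sqrt{x(1-x)}$, the choice favoured by the simulations of
\citet{Schwaar}, which is not Lipschitz continuous on $[0,1]$. Since every
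$g$ satisfies the same rate bound, choosing among them requires a finer
criterion, which is not addressed here.

\end{document}
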